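# Stochastic Online Learning with Cascade Feedback: Optimal Regret for Every Network, Gap and Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic online learning in which playing an action starts an independent cascade on a directed network, and the learner sees the rewards of that action and of every action reached. We determine the optimal worst-case regret over instances with gap at least $\Delta$, up to a universal constant factor. The result holds for every network, all edge probabilities, every $\Delta\in[0,1/8]$ and every horizon $T\le\infty$. The case $\Delta=0$ gives the minimax regret. The case $T=\infty$ gives the total regret on strongly connected networks, where the known asymptotic lower bound is zero. One algorithm attains the rate for all gaps at once, and for finite $T$ it runs in polynomial time although the cascade probabilities are #P-hard to compute. On a $d$-dimensional torus with $K$ actions, the total regret falls from $\Theta(K^{1+1/d}/\Delta)$ to $\Theta(\log K/\Delta)$ across the percolation threshold.

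## 1 Introduction

In online learning with graph feedback, a learner repeatedly plays one of $K$ actions and observes the rewards of its neighbors in a graph (Mannor and Shamir 2011). Li et al. (2020) let each edge be present with its own probability. They also introduced cascade feedback, where observations travel along paths of present edges, as a promotion travels through a social network. They identified the coefficient of $\log T$ in the regret up to a constant factor, and asked for finite-time lower bounds and minimax bounds.

For cascades, this coefficient often carries no information. It is zero whenever the best action can reach every action, and so on every strongly connected network. It does not distinguish a grid on which cascades die after a few steps from one on which they reach most users. To measure what a network is worth to the learner, one needs the regret itself, including its dependence on the size of the network and on exponentially small path probabilities.

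We determine this regret when each action reveals its own reward. The contributions are as follows.

1. We prove a finite-time, gap-dependent lower bound for every cascade network. It adds the cost of finding a good action to the cost of checking the actions that it rarely reveals. The key step uses Harris' inequality to limit what an adaptive search can gain.
2. We give an algorithm that matches the bound up to a universal constant without knowing the gap. Its guarantee also holds for one-step feedback, where it is tight up to $O(\log^*K)$ for small gaps and long horizons.
3. We evaluate the rate on Erdős–Rényi feedback, complete networks and tori, and obtain phase transitions in the regret.

**Related work.** For deterministic graphs with self-loops and independence number $\alpha$, the long-horizon minimax regret is $\sqrt{\alpha T}$ up to logarithmic factors (Alon et al. 2015; 2017). Eldowa et al. (2023) reduce the logarithm for undirected graphs. Chen, He and Zhang (2023) find the exact order for disjoint cliques by comparing a null instance with a mixture of alternatives, as we also do. Chen et al. (2021) bring in fractional packings. Kocák and Carpentier (2023) treat every graph with self-loops and every horizon up to logarithmic factors, and we use their division into nearly optimal and very bad actions. Esposito et al. (2022) study unknown one-step probabilistic graphs, again up to logarithmic factors. These works allow adversarial rewards and do not give gap-dependent regret.

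For stochastic rewards, Buccapatnam, Eryilmaz and Shroff (2014) guide elimination by a covering program. Wu, György and Szepesvári (2015) prove finite-time lower bounds by change of measure, and Lemma 3 below is of that kind. Marinov, Mohri and Zimmert (2022) show that finite-time and asymptotic complexity can differ greatly. Degenne, Garcelon and Perchet (2018) show that free observations of frequency $q$ replace $\log T$ by about $\log(1/q)$ in ordinary bandits. The second term of our rate is the network form of that effect.

Our algorithm calls MOSS (Audibert and Bubeck 2009). Its covering objective follows the probabilistic bound on dominating sets (Alon and Spencer 2016), and its last stage uses a reward threshold in the spirit of Bubeck, Perchet and Rigollet (2013).

## 2 Settings

There are $K\ge2$ actions $V=[K]$ and a known directed graph whose edge $(i,j)$ has probability $p_{ij}$. Action $j$ has an unknown $1$-sub-Gaussian reward distribution with mean $\theta_j\in[0,1]$. In round $t$, the rewards $r_t(j)$ and the states of the edges are all drawn independently. The learner plays $i_t$ before seeing them.

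**One-Step Triggering.** The learner sees $(j,r_t(j))$ when the edge $(i_t,j)$ is present.

**Cascade Triggering.** The learner sees $(j,r_t(j))$ when a path of present edges leads from $i_t$ to $j$.

**Assumption 1 (self-observation).** $p_{ii}=1$ for every $i$.

Let $P_{ij}$ be the probability that playing $i$ reveals $j$, so that $P_{ii}=1$. Increasing events of independent edges are positively correlated (Harris 1960). In the cascade case this gives
$$P_{hj}\ge P_{hi}P_{ij}\qquad\text{for all }h,i,j.\tag{1}$$

Write $\Delta_j=\max_i\theta_i-\theta_j$, and let $N_i(t)$ count the plays of $i$ up to round $t$. For $T\in\mathbb N\cup\{\infty\}$, the regret is $\sum_i\Delta_i\mathbb EN_i(T)$. Let $\mathcal M(\Delta)$ be the class of instances in which one mean exceeds all others by at least $\Delta$. Thus $\mathcal M(0)$ contains every instance. Let $R^*(T,\Delta)$ be the optimal worst-case regret on $\mathcal M(\Delta)$ among algorithms that know $P$, $T$ and $\Delta$.

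The letter $C$ denotes universal constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $|y|=\sum_jy_j$ and $\log_+x=\max\{0,\log x\}$.

For $\varepsilon\in(0,1]$, define the set of *packings*
$$Y(\varepsilon)=\big\{y\in[0,\infty)^V:\ (Py)_i\le1\text{ if }y_i>0,\quad (Py)_i\le1/\varepsilon\text{ if }y_i=0\big\}.$$
It is a finite union of polytopes in $[0,1]^V$, and it is closed under decreasing coordinates. Put
$$H(y)=\sum_jy_j\log\frac e{y_j},\qquad \tau_{kj}(\varepsilon)=\min\Big\{T\varepsilon^2,\frac1{P_{kj}}\Big\},$$
where terms with $y_j=0$ vanish. The complexity of the network is
$$\Gamma(T,\varepsilon)=\max_{k\in V}\ \max_{y\in Y(\varepsilon)}\Big\{H(y)+\sum_jy_j\log_+\frac{\tau_{kj}(\varepsilon)}{|y|}\Big\}.$$

The support of $y$ represents actions with gap $\varepsilon$. The other actions cost about $1/\varepsilon$ times more to play. The term $H(y)$ is the cost of searching the support. The second term is the cost of checking $j$ before settling on $k$, since a mistake would last about $\tau_{kj}/\varepsilon^2$ rounds.

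**Theorem 1.** For every network with cascade triggering that satisfies Assumption 1, every $T\in\mathbb N\cup\{\infty\}$ and every $\Delta\in[0,1/8]$,
$$R^*(T,\Delta)\ \asymp\ \rho(T,\Delta):=\sup_{\varepsilon\in[\Delta,1/8],\ \varepsilon>0}\min\Big\{T\varepsilon,\frac{\Gamma(T,\varepsilon)}\varepsilon\Big\}.$$
The same holds for one-step triggering whenever (1) holds. The upper bound is attained without knowledge of $\Delta$.

Theorem 1 combines Theorems 6 and 8. By the next lemma, it reads $R^*(T,\Delta)\asymp\Gamma(T,\Delta)/\Delta$ whenever $\Delta>0$ and $T\Delta^2\ge\Gamma(T,\Delta)$.

**Lemma 2.** If $a\ge1$ and $a\varepsilon\le1$, then $\Gamma(T,\varepsilon)\le a\,\Gamma(T,a\varepsilon)$ and $\Gamma(T,a\varepsilon)\le2\sqrt a\,\Gamma(T,\varepsilon)$.

**Proof.** If $y\in Y(\varepsilon)$, then $y/a\in Y(a\varepsilon)$, and neither logarithm decreases. Conversely, $Y(a\varepsilon)\subseteq Y(\varepsilon)$, and replacing $\varepsilon$ by $a\varepsilon$ adds at most $2|y|\log a$ to the objective. Now use $|y|\le H(y)$ and $1+2\log a\le2\sqrt a$. ∎

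## 3 Finite-Time Lower Bounds

In this section $0<\varepsilon\le1/8$ and all rewards are Bernoulli. We take $T$ finite, since the case $T=\infty$ follows by monotonicity. Let $H^*(\varepsilon)=\max_{y\in Y(\varepsilon)}H(y)$ and $M_j(t)=\sum_iN_i(t)P_{ij}$.

### 3.1 Two General Bounds

The first lemma accounts for the second term of $\Gamma$.

**Lemma 3.** For either triggering model,
$$\min\{T\varepsilon,1/\varepsilon\}\le CR^*(T,\varepsilon),\qquad \Gamma(T,\varepsilon)\le2H^*(\varepsilon)+C\varepsilon R^*(T,\varepsilon).$$

**Proof.** Take an algorithm with regret at most $R$ on $\mathcal M(\varepsilon)$. Fix $k$ and $y\in Y(\varepsilon)$ with support $I$. In the base instance, $k$ has mean $1/2+\varepsilon$, the actions in $I\setminus\{k\}$ have mean $1/2$, and the others have mean $0$. Expectations refer to this instance. For $j\in I\setminus\{k\}$, the alternative raises $\theta_j$ to $1/2+2\varepsilon$. All these instances lie in $\mathcal M(\varepsilon)$.

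One observation of $j$ has divergence $-\frac12\log(1-16\varepsilon^2)\le11\varepsilon^2$. The Bretagnolle–Huber inequality (Appendix B), applied to the event $\{N_k(t)\le t/2\}$, gives
$$8R\ge t\varepsilon\exp\big(-11\varepsilon^2\,\mathbb EM_j(t)\big)\qquad(t\le T).\tag{2}$$
For the first claim, take $I=\{j\}$ and $t=\min\{T,\lfloor\varepsilon^{-2}\rfloor\}$, and use $M_j(t)\le t$.

For the second, take $t=\lfloor\tau_{kj}/\varepsilon^2\rfloor\ge\tau_{kj}/(2\varepsilon^2)$. Plays of $k$ contribute at most $\varepsilon^{-2}$ to $M_j(t)$. With $G=16e^{11}\varepsilon R$, inequality (2) gives
$$\log_+\frac{\tau_{kj}}G\le11\varepsilon^2\sum_{i\ne k}P_{ij}\,\mathbb EN_i(T).$$
Multiply by $y_j$ and sum over $j\ne k$. Since $(Py)_i\le2\Delta_i/\varepsilon$ for $i\neq k$, the right side sums to at most $22\varepsilon R$. Hence
$$\sum_{j\ne k}y_j\log_+\frac{\tau_{kj}}{|y|}\le22\varepsilon R+|y|\log_+\frac G{|y|}\le22\varepsilon R+G.$$
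The term $j=k$ is at most $H(y)$, because $\tau_{kk}\le1$. ∎

The term $H(y)$ is harder. A packing limits how much one play reveals about an action drawn from a fixed prior. The posterior, however, concentrates on a random set, and the learner may look for an action that observes just that set. The next lemma gives a condition under which this does not help.

For $y\in Y(\varepsilon)$ with support $I$, write $L_j=\log(e/y_j)$ for $j\in I$. Put $w_i=1$ on $I$ and $w_i=\varepsilon$ off $I$. Then
$$w_i(Py)_i\le1,\qquad1\le L_j\le2y_j^{-1/2}.$$

**Lemma 4.** Suppose there are numbers $\ell_i\ge1$, $i\in V$, with
$$\sum_ie^{-\ell_i}\le2H(y)+1,\qquad w_i\ell_iP_{ij}\le8y_j^{-1/2}\quad(i\in V,\ j\in I).\tag{3}$$
Then $\min\{T\varepsilon,H(y)/\varepsilon\}\le CR^*(T,\varepsilon)$.

**Proof.** Write $H=H(y)$. By Lemma 3 we may assume $H\ge10^6$. Fix an algorithm and condition on its internal randomness.

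Under $\mathbb P_0$, the means are $1/2$ on $I$ and $0$ elsewhere. Under $\mathbb P_j$, for $j\in I$, the mean of $j$ is raised to $1/2+\varepsilon$. We bound the regret averaged over the prior $\pi_j=y_jL_j/H$. Let $W_j(t)$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ after $t$ rounds. Each observation of $j$ multiplies it by $1\pm2\varepsilon$.

Let $T_0=\min\{T,\lceil10^{-6}H/\varepsilon^2\rceil\}$, and let $\zeta$ be the first $t$ with $\sum_{s\le t}1/w_{i_s}\ge T_0$. Then $\zeta\le T_0$ and
$$\sum_{t\le\zeta}1/w_{i_t}\le T_0+1/\varepsilon\le2\cdot10^{-6}H/\varepsilon^2.\tag{4}$$
Let $\sigma_j$ be the first $t$ with $W_j(t)>8y_j^{-1/2}$ or $\varepsilon^2M_j(t)>L_j/16$. Define
$$\Lambda_i(t)=\sum_{j\in I}P_{ij}\,y_jW_j(t)\,\mathbf 1\{t<\sigma_j\}.$$

*Step 1: bounding $\Lambda$.* For $i\in V$ and an integer $m\ge0$, put $\lambda=\max\{\ell_i,m\}$ and
$$Z_{i,m}=\frac1\lambda\sup_t\ \log\prod_{j\in I}\big(1+\lambda w_iP_{ij}y_jW_j(t)\big).$$
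Given the past and the observed set, the multipliers of the different $W_j$ are independent with mean one under $\mathbb P_0$. So the product is a nonnegative martingale, with initial value at most $e^\lambda$. Ville's inequality gives $\mathbb P_0(Z_{i,m}>1+x)\le e^{-\lambda x}$, and therefore
$$\mathbb E_0(Z_{i,m}-25)_+\le e^{-24\lambda}\le e^{-12(\ell_i+m)}.$$

Suppose $i_t=i$, and let $m=\lfloor\varepsilon^2N_i(t-1)/w_i\rfloor$. If $t-1<\sigma_j$, then
$$mw_iP_{ij}\le\varepsilon^2M_j(t-1)\le L_j/16\le8y_j^{-1/2}.$$
Together with (3), this gives $\lambda w_iP_{ij}y_jW_j(t-1)\le64$. Since $x\le16\log(1+x)$ on $[0,64]$, we obtain $\Lambda_i(t-1)\le16Z_{i,m}/w_i$.

Each pair $(i,m)$ occurs in at most $2w_i/\varepsilon^2$ rounds. By (3) and (4),
$$\mathbb E_0\sum_{t\le\zeta}\Lambda_{i_t}(t-1)\le\frac{8\cdot10^{-4}H}{\varepsilon^2}+\frac{32}{\varepsilon^2}\cdot2e^{-11}\sum_ie^{-\ell_i}\le\frac H{200\,\varepsilon^2}.\tag{5}$$

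*Step 2: the best action usually stays hidden.* Under $\mathbb P_j$, a multiplier of $W_j$ has mean $1+4\varepsilon^2$. Hence $W_j(t)e^{-4\varepsilon^2M_j(t)}$ is a supermartingale. Also $4\varepsilon^2M_j(\sigma_j)\le L_j/4+4\varepsilon^2\le L_j/2$. So the $\mathbb P_j$-probability that $\sigma_j$ is caused by its first condition is at most $e^{L_j/2}y_j^{1/2}/8<1/4$.

By Markov's inequality, a change of measure and (5), the $\pi$-averaged probability that the second condition causes $\sigma_j\le\zeta$ is at most
$$\sum_j\pi_j\frac{16\varepsilon^2}{L_j}\,\mathbb E_jM_j(\sigma_j\wedge\zeta)=\frac{16\varepsilon^2}H\,\mathbb E_0\sum_{t\le\zeta}\Lambda_{i_t}(t-1)<\frac1{12}.$$
Thus $\sum_j\pi_j\mathbb P_j(\sigma_j\le\zeta)\le1/3$.

*Step 3: a hidden action is rarely played.* For $t\le\sigma_j$ we have $\pi_jW_j(t-1)\le16/H$. Another change of measure gives
$$\sum_j\pi_j\mathbb E_jN_j(\zeta)\le\frac{T_0}3+\frac{16T_0}H\le\frac{T_0}2.$$
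Under $\mathbb P_j$, each play of $i\ne j$ costs at least $\varepsilon/(2w_i)$. By the definition of $\zeta$, the averaged regret is at least $\varepsilon T_0/4$. ∎

### 3.2 Lower Bound for One-Step Triggering

For an arbitrary matrix $P$, condition (3) can be arranged at a small loss.

**Theorem 5.** If $\varepsilon\le1/\log(eK)$, then
$$\min\{T\varepsilon,\Gamma(T,\varepsilon)/\varepsilon\}\le C\,(\log^*K)\,R^*(T,\varepsilon).$$

**Proof.** Let $t_0=1$ and $t_{r+1}=8e^{(t_r-1)/2}$. The first $m$ with $t_m\ge\log(eK)$ is $O(\log^*K)$. Take a maximizer of $H$ on $Y(\varepsilon)$. Split its support into the classes $\{t_r\le L_j<t_{r+1}\}$ for $r<m$, and $\{L_j\ge t_m\}$. Its restriction $y$ to one of the classes has $H(y)\ge H^*(\varepsilon)/(m+1)$.

Put $\ell_i=\min\{L_i,\log(eK)\}$ on this class and $\ell_i=\log(eK)$ elsewhere. Then $\sum_ie^{-\ell_i}\le|y|+1$. If the class has index $r$, then $\ell_i\le t_{r+1}\le8y_j^{-1/2}$ for all $i,j$ in it. Outside it, $w_i\ell_i\le1$. So (3) holds, and Lemmas 3 and 4 finish the proof. ∎

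### 3.3 Lower Bound for Cascade Triggering

For cascades there is no loss and no further restriction on $\varepsilon$. The informative actions must themselves be observed, and by (1) any allocation that observes them also observes what they reveal.

**Theorem 6.** If $P$ satisfies (1), then $\rho(T,\Delta)\le CR^*(T,\Delta)$.

**Proof.** We use the following consequence of (1). If $c\ge0$ and $f_j=1+\sum_hc_hP_{hj}$, then
$$f_iP_{ij}\le f_j\qquad\text{for all }i,j.\tag{6}$$

Fix $\varepsilon\ge\Delta$. Let $y$ maximize $H$ on $Y(\varepsilon)$, with support $I$ and value $H^*$. It also maximizes $H$ among nonnegative vectors supported in $I$ under the linear constraints $w_i(Py)_i\le1$. The Karush–Kuhn–Tucker conditions give $c\ge0$ with $L_j=1+\sum_hc_hP_{hj}$ on $I$. By (6),
$$L_iP_{ij}\le L_j\qquad(i,j\in I).$$

Next let $x$ maximize $H$ on $\{x\ge0:Px\le1\}\subseteq Y(\varepsilon)$. It has full support, because $H$ has infinite slope at a zero coordinate. Hence there is $c'\ge0$ with
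$$f_j:=\log(e/x_j)=1+\sum_hc'_hP_{hj}\qquad(j\in V).$$
By complementary slackness, $|c'|=\sum_hc'_h(Px)_h=\sum_jx_j(f_j-1)\le H^*$. Therefore
$$\sum_jy_j\,\varepsilon f_j\le|y|+\sum_hc'_h\,\varepsilon(Py)_h\le2H^*.$$

Let $y'$ be the restriction of $y$ to $J=\{j\in I:\varepsilon f_j\le4L_j\}$. The last display gives $H(y')\ge H^*/2$. We check (3) for $y'$, taking $\ell_i=L_i$ on $J$ and $\ell_i=f_i$ off $J$.

First, $\sum_ie^{-\ell_i}\le(|y|+|x|)/e\le2H(y')$. Now let $j\in J$. If $i\in J$, then $\ell_iP_{ij}\le L_j$. If $i\notin J$, then (6) gives $\varepsilon\ell_iP_{ij}\le\varepsilon f_j\le4L_j$. Both bounds are at most $8y_j^{-1/2}$.

Lemma 4 now gives $\min\{T\varepsilon,H^*/\varepsilon\}\le CR^*(T,\varepsilon)$. By Lemma 3 the same holds with $\Gamma(T,\varepsilon)$ in place of $H^*$. Finally, $\mathcal M(\varepsilon)\subseteq\mathcal M(\Delta)$. ∎

## 4 Algorithm and Analysis

This section applies to both triggering models. For a regret budget $B$, the algorithm elects a leader, checks the actions that the leader rarely reveals, and then plays the leader while watching the side observations. If the evidence turns against the leader, it doubles $B$.

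### 4.1 The Exploration Program

Let $\phi(x)=e^{-x}$ for $x\ge0$ and $\phi(x)=1-x$ for $x<0$. This function is convex and differentiable. Take a nonempty active set $I$, an accuracy $\varepsilon\le1$ and demands $d_j\ge0$. Consider
$$\Phi=\min_{u,v}\ |u|+\frac{|v|}\varepsilon+\sum_{j\in I}\phi(m_j-d_j),\qquad m=P^\top(u+v),\tag{7}$$
where $v\in[0,\infty)^V$, and $u$ is supported in $I$ with $0\le u_j\le1+d_j$.

From a minimizer, put $b_j=u_j+\phi(m_j-d_j)$ on $I$ and $b_j=0$ elsewhere. The resulting allocation is $a=b+v$, with observation rates $n=P^\top a$.

**Lemma 7.** We have $|b|+|v|/\varepsilon=\Phi$ and $\sum_{j\in I}e^{d_j-n_j}\le\Phi$. For $j\in I$,
$$b_j\le2e^{d_j},\qquad1+d_j\le n_j\le|a|\le\Phi.$$
Moreover, $\Phi\le2\max_{y\in Y(\varepsilon)}\{H(y)+\sum_jy_jd_j\}$.

**Proof.** Self-observation gives $n_j\ge m_j+\phi(m_j-d_j)$. All claims but the last now follow because $\phi$ is decreasing and $\phi(x)\ge1-x$.

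For the last, put $y_j=-\phi'(m_j-d_j)\in(0,1]$ on $I$, and $y_j=0$ elsewhere. Then $\phi(m_j-d_j)=y_j\log(e/y_j)-y_j(m_j-d_j)$, so
$$\Phi=\sum_{j\in I}y_j\Big(\log\frac e{y_j}+d_j\Big)+\sum_{i\in I}u_i\big(1-(Py)_i\big)+\sum_iv_i\Big(\frac1\varepsilon-(Py)_i\Big).$$
Optimality in $v$ gives $Py\le1/\varepsilon$ and makes the third sum zero. Optimality in $u$ makes every term of the second sum nonpositive, and forces $u_i=1+d_i$ when $(Py)_i>1$.

If $(Py)_i>2$, the $i$th term of the second sum is thus at most $-(1+d_i)$, while the $i$th term of the first is at most $1+d_i$. So $\Phi$ is at most the first sum restricted to $J=\{i\in I:(Py)_i\le2\}$. Finally, $y\mathbf 1_J/2\in Y(\varepsilon)$. ∎

### 4.2 The Algorithm

**Algorithm 1: Eliminate$(B,k,\varepsilon_{\min})$**

1. Set $I_0=V$ and $\lambda_{-1}=\infty$. For $s=0,1,\dots$, run lines 2–7 as phase $s$.
2. Set $\varepsilon_s=2^{-s}$ and $d_{s,j}=\log_+\big(\tau_{kj}(\varepsilon_s)/(B\varepsilon_s)\big)$. Solve (7) on $I_s$ to get $\Phi_s,a_s,n_s$.
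3. Set $\lambda_s=\min\{2^{-1/4}\lambda_{s-1},\sqrt{B\varepsilon_s/\Phi_s}\}$. If $\lambda_s<4$ or $\varepsilon_s<\varepsilon_{\min}$, go to line 8.
4. Play $\lceil3\lambda_s|a_s|/\varepsilon_s^2\rceil$ independent draws from $a_s/|a_s|$. Let $\hat\theta_j$ be the average of these observations of $j$, clipped to $[0,1]$, or $0$ if there are none.
5. Take the $\min\{\lceil\Phi_s\rceil,|I_s|\}$ actions of $I_s$ with the largest $\hat\theta_j$. Run MOSS on them for $\lceil3\lambda_s\Phi_s/\varepsilon_s^2\rceil$ rounds. Let $k_s$ be its action in a uniformly random round.
6. Play $k_s$ for the same number of rounds, and let $\bar r_s$ be the average reward.
7. Set $I_{s+1}=\{k_s\}\cup\{j\in I_s:\hat\theta_j\ge\bar r_s-2\varepsilon_s\}$. For each removed $j$, set $z_j=-\lambda_sn_{s,j}$.
8. If no phase was played, return failure. Otherwise let $f$ be the last phase played, set $z_j=d_{f,j}$ on $I_{f+1}$, and return $(k_f,\varepsilon_f,z)$.

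Line 4 takes no union bound over actions, so up to about $\Phi_s$ poor actions may survive. The bound on $b_j$ limits what they cost in the next phase. The score $z_j$ is the starting evidence for action $j$ in the last stage.

**Algorithm 2** ($A$ is a universal constant, fixed in the proof of Lemma 12)

1. For $B=1,2,4,\dots$, run lines 2–5 as one epoch. If a call fails, move to the next $B$.
2. Let $k$ and $\varepsilon'$ be the action and accuracy returned by Eliminate$(B,1,0)$.
3. Let $\varepsilon$ and $z$ be the accuracy and scores returned by Eliminate$(B,k,\varepsilon')$.
4. Play $k$ for $\lceil B/\varepsilon\rceil$ rounds, with average reward $\bar r$. Set $\beta=\bar r-4\varepsilon$, $S_k=B\varepsilon$, and $S_j=z_j$ for $j\ne k$.
5. While $S_k>0$ and this loop has made at most $AB/\varepsilon$ plays other than $k$:
   - Play some $j\ne k$ with $S_j>0$, or play $k$ if there is none.
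   - For each observed $j\ne k$, add $\varepsilon(r_t(j)-\beta)$ to $S_j$.
   - If $k$ was played, add $\varepsilon(r_t(k)-\beta-2\varepsilon)$ to $S_k$.

The second call is needed because the demands depend on the leader. Line 5 lets a wrongly removed action return through side observations, which keeps the regret finite when $T=\infty$.

**Theorem 8.** Under Assumption 1, for either triggering model and every $\Delta\in[0,1/8]$, the regret of Algorithm 2 on $\mathcal M(\Delta)$ is at most $C\rho(T,\Delta)$.

The proof is in Appendix A. It shows that every epoch costs $O(B)$ on every instance, and that an epoch with $B\ge C\rho(T,\Delta)$ is the last one with probability at least $3/4$.

### 4.3 Discussions

**Computation.** Exact cascade probabilities are unnecessary for finite $T$. Simulating $O(K^2T^2\log(KT))$ graphs gives a nonnegative matrix $\hat P$ with unit diagonal and $\hat P\le P\le\hat P+1/(KT)$, with probability at least $1-1/T$. The proof of Theorem 8 uses its matrix only as a lower bound on the observation probabilities, so it applies to $\hat P$.

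If $y$ is a packing for $\hat P$, then $y/2$ is one for $P$. Also $\hat\tau_{kj}\le2\tau_{kj}$. Hence $\hat\Gamma\le2\Gamma$. Solving the convex program (7) within a factor of two changes only constants. So the algorithm runs in time polynomial in $K$ and $T$, and it never evaluates $\Gamma$.

**Symmetric networks.** If $p_{ij}=p_{ji}$, the cascade from $i$ has the law of the bond percolation cluster of $i$. Then $P$ is an average of matrices with all-one diagonal blocks, so it is positive semidefinite. On a vertex-transitive network, each row sums to the expected cascade size $\chi$.

**Corollary 9.** Suppose $P$ satisfies (1), is symmetric positive semidefinite, and has all row sums equal to $\chi$. Let $\kappa=K/\chi$ and $\tau_{\max}=\max_{k,j}\tau_{kj}(\varepsilon)$. For every $k$,
$$\kappa\log(e\chi)+\frac1\chi\sum_j\log_+\frac{\tau_{kj}}\kappa\ \le\ \Gamma(T,\varepsilon)\ \le\ 2\kappa\log(e\chi)+\kappa\log_+\frac{\tau_{\max}}\kappa.$$
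In particular, $R^*(T,0)\asymp\min\{T,\sqrt{T\kappa\log(e\chi)}\}$.

**Proof.** For the lower bound, take $y_j=1/\chi$. For the upper bound, every packing satisfies $|y|\ge y^\top Py\ge|y|^2/\kappa$, so $|y|\le\kappa$. Hence
$$H(y)\le|y|\log(eK/|y|)\le\kappa\log(e\chi),\qquad |y|\log_+(\tau_{\max}/|y|)\le\kappa+\kappa\log_+(\tau_{\max}/\kappa).$$
The last claim follows from Theorem 1 and $\kappa\log_+(T\varepsilon^2/\kappa)\le\varepsilon\sqrt{\kappa T}$. ∎

One-step Erdős–Rényi feedback, with $P_{ij}=q$ for $i\ne j$, also meets these hypotheses. For cascades we use the following standard facts.

- On the complete network with $p=a/K$, the size $\chi$ has order $1$, $K^{1/3}$ or $K$ according as $a<1$, $a=1$ or $a>1$ (see Janson and Warnke 2018).
- Consider the $d$-dimensional torus, $d\ge2$, and let $p_c$ be the bond percolation threshold of $\mathbb Z^d$. For $0<p<p_c$, the probability $P_{ij}$ lies between two exponentially decaying functions of the distance. For $p>p_c$, it is bounded below (Grimmett 1999).

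These give the following orders for $0<\Delta\le1/8$. The constants may depend on the fixed parameters $a$, $p$ and $d$.

| Feedback | $\Delta\cdot R^*(\infty,\Delta)$ | $R^*(T,0)$ for $T\ge K$ |
|---|---|---|
| Erdős–Rényi, $q\le1/K$ | $K\log\frac e{Kq}$ | $\sqrt{KT}$ |
| Erdős–Rényi, $q\ge1/K$ | $\log(eKq)/q$ | $\sqrt{T\log(eKq)/q}$ |
| Complete cascade, $0<a<1$ | $K$ | $\sqrt{KT}$ |
| Complete cascade, $a=1$ | $K^{2/3}\log K$ | $K^{1/3}\sqrt{T\log K}$ |
| Complete cascade, $a>1$ | $\log K$ | $\sqrt{T\log K}$ |
| Torus cascade, $0<p<p_c$ | $K^{1+1/d}$ | $\sqrt{KT}$ |
| Torus cascade, $p>p_c$ | $\log K$ | $\sqrt{T\log K}$ |

With positive edge probabilities, the asymptotic coefficient of Li et al. (2020) is zero in every row. The two subcritical cascades have the same minimax regret but different total regret. On the torus, distance from the leader takes the role of $\log T$.

## 5 Conclusion and Future Work

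We have determined the regret of cascade feedback up to a universal constant, as a function of the network, the smallest gap and the horizon. For cascades with self-observation, this answers the questions of Li et al. (2020) on finite-time lower bounds and minimax bounds.

Several cases remain outside the result. We do not treat missing or unreliable self-loops. For one-step graphs that violate (1), Theorem 5 loses a factor $\log^*K$ and requires small $\varepsilon$. Our benchmark is the worst instance with a given smallest gap, rather than a full vector of gaps. Finally, the algorithm takes $T$ as an input.

## Appendix A: Proof of the Upper Bound

Assume $\rho(T,\Delta)<\infty$, and fix an optimal action $o$. We let lines 2–4 of Algorithm 2 run to completion, and let each loop in line 5 last at most $T$ rounds. This can only overcount the regret.

### A.1 One phase

Let $o_s$ be a best action of $I_s$, with $o_s=o$ whenever $o\in I_s$. Put
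$$g_{s,j}=\theta_{o_s}-\theta_j,\qquad\delta_s=\theta_{o_s}-\theta_{o_{s+1}},$$
$$U_{s,j}=(\hat\theta_j-\theta_j-\varepsilon_s)_+,\qquad U_s=\sum_{j\in I_s}e^{d_{s,j}}U_{s,j}.$$

**Lemma 10.** Condition on the history before a phase $s$ that is played. There is a random variable $Z_s\ge0$ such that
$$g_{s,k_s}\le2\varepsilon_s+Z_s,\qquad g_{s,j}\le5\varepsilon_s+Z_s+U_{s,j}\quad(j\in I_{s+1}),\tag{8}$$
and
$$\mathbb EZ_s\le\frac{C\varepsilon_s}{\sqrt{\lambda_s}},\qquad \mathbb EU_s\le2\varepsilon_s\Phi_se^{-\lambda_s},\qquad \mathbb E\delta_s\le C\varepsilon_se^{-\lambda_s},\qquad \mathbb P(o_s\notin I_{s+1})\le2e^{-\lambda_sn_{s,o_s}}.$$

**Proof.** Drop the index $s$ and write $*$ for $o_s$. The number $m$ of observations of $j$ in line 4 is binomial, independent of the rewards, and has mean at least $3\lambda n_j/\varepsilon^2$. For $0<x\le1$ we have $1-e^{-x^2/2}\ge x^2/3$. Hence
$$\mathbb P\big(\pm(\hat\theta_j-\theta_j)\ge x\big)\le\mathbb Ee^{-mx^2/2}\le e^{-\lambda n_jx^2/\varepsilon^2}.$$
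For $x>1$ the probability is zero. Integrating gives $\mathbb EU_j\le\varepsilon e^{-\lambda n_j}/2$. Since $\lambda n_j\ge\lambda+n_j-1$, Lemma 7 gives the bound on $\mathbb EU$. In the same way, $D=(\theta_*-\hat\theta_*-\varepsilon)_+$ satisfies $\mathbb ED\le\varepsilon e^{-\lambda}$ and $\mathbb P(D>0)\le e^{-\lambda n_*}$.

Let $J$ be the set given to MOSS. If $*\notin J$, then $|J|\ge\Phi$, and every $j\in J$ has $\hat\theta_j\ge\hat\theta_*$ and hence $g_j\le2\varepsilon+D+U_j$. So in all cases
$$\min_{j\in J}g_j\le2\varepsilon+D+U/\Phi.$$
Let $Q=\max_{j\in J}\theta_j-\theta_{k_s}$. By the MOSS guarantee (Appendix B), its mean given line 4 is at most $40\varepsilon/\sqrt\lambda$. Set
$$Z=D+U/\Phi+Q+|\bar r-\theta_{k_s}|.$$
The last term has mean at most $\varepsilon/\sqrt\lambda$. This gives the bound on $\mathbb EZ$ and the first part of (8). A survivor $j\ne k_s$ has $\theta_j\ge\bar r-3\varepsilon-U_j$, which gives the second part.

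If $*$ is removed, then $D>0$ or $\bar r>\theta_{k_s}+\varepsilon$. Given lines 4 and 5, the latter event has probability at most $e^{-\lambda\Phi}\le e^{-\lambda n_*}$. This proves the last bound.

Finally, $k_s$ always survives, so
$$\delta\le(2\varepsilon+D+U/\Phi+Q)\big(\mathbf 1\{D>0\}+\mathbf 1\{\bar r>\theta_{k_s}+\varepsilon\}\big).$$
The event $\{D>0\}$ is determined by line 4. The conditional bounds above therefore give $\mathbb E\delta\le C\varepsilon e^{-\lambda}$. ∎

### A.2 One call

Whether a call fails is determined by its inputs, and a failing call plays no round.

**Lemma 11.** Suppose Eliminate$(B,k,\varepsilon_{\min})$ does not fail, and write its output as $(\hat k,\varepsilon,z)$. Then $B\varepsilon\ge16$, and:

(a) Its expected regret is at most $CB$.

(b) There is a random variable $X\ge\Delta_{\hat k}$ such that, with $W=\sum_{j:\Delta_j>X}e^{z_j}$,
$$\mathbb E[X/\varepsilon]\le C,\qquad\mathbb E[W/\varepsilon]\le CB.$$

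(c) $\mathbb E[\phi(z_o)\,\tau_{ko}(\varepsilon)/\varepsilon]\le CB$.

In addition, suppose $\varepsilon_{\min}\in\{0,1,\frac12,\frac14,\dots\}$.

(d) If $B\eta\ge128\,\Gamma(T,\eta)$ for some $\eta\in(0,1]$, then the call does not fail and $\varepsilon\le\max\{2\eta,\varepsilon_{\min}\}$.

**Proof.** All sums run over the phases played. Line 3 ensures, on every sample path,
$$\Phi_s\le\frac{B\varepsilon_s}{\lambda_s^2},\qquad\frac{\varepsilon_s}\varepsilon\le\lambda_s^4,\qquad\sum_s\lambda_s^{-1/2}\le C.\tag{9}$$
Since $\Phi_f\ge1$, we get $B\varepsilon\ge16$.

Each $\lambda_s$ is known before its phase. So nonnegative quantities with conditional means at most $C\lambda_s^{-1/2}$ have a sum of expectation at most $C$. We use this repeatedly. With Lemma 10 and (9), it gives
$$\mathbb E\sum_s\Big(\frac{\delta_s}\varepsilon+\frac{Z_s}{\varepsilon_s}+\frac{\lambda_sU_s}{B\varepsilon_s^2}\Big)\le C.\tag{10}$$

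(a) In phase $s$, we have $\Delta_j=g_{s,j}+\sum_{r<s}\delta_r$. The call lasts at most $\sum_s12\lambda_s\Phi_s/\varepsilon_s^2\le6B/\varepsilon$ rounds. By (10), the terms $\delta_r$ cost at most $CB$ in total.

In lines 5 and 6, the terms $g_{s,j}$ have conditional expected total at most $C\lambda_s\Phi_s/\varepsilon_s\le CB/\lambda_s$, by (8). The same bound holds for line 4 of phase $0$. It also holds for the draws from the part $v$ of any allocation, since $|v|\le\varepsilon_s\Phi_s$ and all gaps are at most one.

It remains to treat the part $b$ in phase $s+1$. We have $d_{s+1,j}\le d_{s,j}+\log2$, so $b_{s+1,j}\le4e^{d_{s,j}}$. Also $g_{s+1,j}\le g_{s,j}$. By (8) and (9), the conditional expected cost is at most
$$\frac{4\lambda_{s+1}}{\varepsilon_{s+1}^2}\big(\Phi_{s+1}(5\varepsilon_s+Z_s)+4U_s\big)\le C\Big(\frac B{\lambda_{s+1}}+\frac{BZ_s}{\varepsilon_s}+\frac{\lambda_sU_s}{\varepsilon_s^2}\Big).$$
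Summing with (9) and (10) proves (a).

(b) Take $X=6\varepsilon+Z_f+\sum_s\delta_s$. By (8) and (10), $X\ge\Delta_{\hat k}$ and $\mathbb E[X/\varepsilon]\le C$.

A survivor with $\Delta_j>X$ has $U_{f,j}>\varepsilon$, by (8). So the survivors contribute at most $U_f/\varepsilon^2$ to $W/\varepsilon$, which has mean at most $CB$ by (10). By Lemma 7 and (9), the removed actions contribute at most
$$\frac1\varepsilon\sum_se^{1-\lambda_s}\Phi_s\le B\sum_s\lambda_s^2e^{1-\lambda_s}\le CB.$$

(c) If $o$ survives, then $\phi(z_o)=e^{-d_{f,o}}$, and the quantity is at most $B$.

Suppose $o$ is removed in phase $s$, and write $n=n_{s,o}$. Then $\phi(z_o)=1+\lambda_sn\le\lambda_se^n$. Also $\tau_{ko}(\varepsilon)\le\tau_{ko}(\varepsilon_s)\le B\varepsilon_se^n$. By (9) the quantity is at most $B\lambda_s^5e^{2n}$. Removal has conditional probability at most $2e^{-\lambda_sn}$. As $\lambda_s\ge4$ and $n\ge1$, phase $s$ contributes at most $2B\lambda_s^5e^{-\lambda_s/2}$. These contributions sum to at most $CB$.

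(d) Let $\varepsilon_s\ge\eta$. Lemma 2 gives $B\varepsilon_r\ge64\,\Gamma(T,\varepsilon_r)$ for all $r\le s$. In particular, $B\varepsilon_r\ge|y|$ for every $y\in Y(\varepsilon_r)$. Lemmas 7 and 2 then give
$$\Phi_r\le2\Gamma(T,\varepsilon_r)\le4\cdot2^{(s-r)/2}\,\Gamma(T,\varepsilon_s).$$
Hence
$$\lambda_s^2=\min_{r\le s}2^{-(s-r)/2}\frac{B\varepsilon_r}{\Phi_r}\ge\frac{B\varepsilon_s}{4\Gamma(T,\varepsilon_s)}\ge16.$$
So every phase with $\varepsilon_s\ge\max\{\eta,\varepsilon_{\min}\}$ is played. ∎

### A.3 One epoch

Call an epoch *final* if its line 4 lasts at least $T$ rounds or its loop condition never fails. No later epoch starts within the horizon.

**Lemma 12.** There are universal constants $A$ and $C_1\ge1$ with the following properties, conditionally on earlier epochs.

(a) An epoch has expected regret at most $CB$ on every instance.

(b) Suppose the instance lies in $\mathcal M(\Delta)$, and that almost surely neither call fails and $\varepsilon\le\Delta/C_1$. Then the epoch is final with probability at least $3/4$.

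**Proof.** The two calls cost at most $CB$ by Lemma 11(a). From now on, consider the event that neither fails. Let $X$ and $W$ come from the second call, and set
$$X'=X+2\big(\Delta_k+|\bar r-\theta_k|+4\varepsilon\big).$$
Lemma 11(b) for the first call gives $\mathbb E[\Delta_k/\varepsilon']\le C$. Also $\varepsilon\ge\varepsilon'$, and $|\bar r-\theta_k|$ has conditional mean at most $\sqrt{\varepsilon/B}\le\varepsilon$. So $\mathbb E[X'/\varepsilon]\le C$, and line 4 costs at most $CB$.

Let $N_j$ count the plays of $j$ in line 5, and let $\mathbb E'$ denote expectation given everything before that line.

*Actions other than the leader.* If $\Delta_j>X'$, then $\beta-\theta_j\ge\Delta_j/2\ge\varepsilon$. Each play of $j$ occurs while $S_j>0$ and produces a new observation of $j$. Lemma 13, applied to $-S_j$, gives
$$\mathbb E'N_j\le3e^{z_j}/\varepsilon^2,\qquad\Delta_j\,\mathbb E'N_j\le5e^{z_j}/\varepsilon.\tag{11}$$
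These actions cost at most $5W/\varepsilon$. By the loop condition, the remaining actions other than $k$ cost at most $(A+1)BX'/\varepsilon$. Both quantities have expectation $O(B)$ once $A$ is fixed.

*The leader.* Suppose $\Delta_k>0$. If $\theta_k\le\beta+\varepsilon$, then Lemma 13, applied to $-S_k$, gives $\mathbb E'N_k\le4(1+B\varepsilon)/\varepsilon^2\le5B/\varepsilon$.

Otherwise $\theta_o>\beta+\varepsilon$, and Lemma 13 applies to $S_o$. Let $\nu$ be the count defined there. The leader is played only while $S_o\le0$, and each such play reveals $o$ with probability $P_{ko}$. Hence
$$P_{ko}\,\mathbb E'N_k\le\mathbb E'\nu,\qquad\mathbb E'N_k\le T\,\mathbb P'(\nu>0).$$
In both cases,
$$\varepsilon\,\mathbb E'N_k\le5B+4\phi(z_o)\tau_{ko}(\varepsilon)/\varepsilon.$$
By Lemma 11(c), the mean of $\varepsilon N_k$ given the first call is at most $CB$. Since $\Delta_kN_k\le(\Delta_k/\varepsilon')\,\varepsilon N_k$, the leader costs at most $CB$. This proves (a).

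For (b), choose $C_1$ so that $\mathbb P(X'\ge C_1\varepsilon)\le1/10$. On the complementary event $X'<\Delta$. Then $k=o$, and (11) holds for all $j\ne k$. By Markov's inequality, the probability that this event occurs and the loop exceeds $AB/\varepsilon$ other plays is at most $3\mathbb E[W/\varepsilon]/(AB)$. Choose $A$ to make this at most $1/10$.

Finally, $\bar r\le\theta_k+\varepsilon$ except with probability $e^{-8}$. In that case $\theta_k-\beta-2\varepsilon\ge\varepsilon$. By Lemma 13, $S_k$ then becomes nonpositive with probability at most $e^{-16}$. The four exceptional probabilities sum to less than $1/4$. ∎

### A.4 Proof of Theorem 8

Write $\rho=\rho(T,\Delta)\ge1/8$ and $B_0=512C_1^2\rho$. We may assume $B_0<T$, since the regret is at most $T$. Let
$$\bar\varepsilon=\max\{\Delta,B_0/(8T)\}\in(0,1/8].$$
Because $T\bar\varepsilon>\rho$, the definition of $\rho$ gives $\Gamma(T,\bar\varepsilon)/\bar\varepsilon\le\rho$. For $\eta=\bar\varepsilon/(2C_1)$, Lemma 2 gives
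$$\Gamma(T,\eta)/\eta\le4C_1^2\rho=B_0/128.$$

By Lemma 11(d), in every epoch with $B\ge B_0$ neither call fails and $\varepsilon\le\bar\varepsilon/C_1$. If $\bar\varepsilon=B_0/(8T)$, then $B/\varepsilon\ge T$ and the epoch is final. Otherwise $\varepsilon\le\Delta/C_1$, and by Lemma 12(b) it is final with conditional probability at least $3/4$. By Lemma 12(a), the total regret is at most
$$C\sum_{m:\,2^m<B_0}2^m+CB_0\sum_{m\ge0}2^m4^{-m}\le C\rho.\qquad∎$$

## Appendix B: Technical Lemmas

We use three standard results, all found in Lattimore and Szepesvári (2020).

- **Ville's inequality.** A nonnegative supermartingale $M$ satisfies $\mathbb P(\sup_tM_t\ge x)\le\mathbb EM_0/x$.
- **Bretagnolle–Huber inequality.** For laws $\mathbb P,\mathbb Q$ and any event $E$, we have $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$.
- **MOSS** (their Theorem 9.1). On $m$ arms with $1$-sub-Gaussian rewards, MOSS has regret at most $39\sqrt{mn}+\sum_i\Delta_i$ in $n$ rounds. For means in $[0,1]$ and $n\ge m$, this is at most $40\sqrt{mn}$.

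**Lemma 13.** Let $0<\varepsilon\le1$, and let $\xi_1,\xi_2,\dots$ be independent $1$-sub-Gaussian variables with mean $g\ge\varepsilon$. Put $S_m=z+\varepsilon(\xi_1+\dots+\xi_m)$ and $\nu=|\{m\ge0:S_m\le0\}|$. Then
$$\mathbb P(\nu>0)\le\phi(z),\qquad\mathbb E\nu\le e^{-z}\Big(1+\frac2{\varepsilon g}\Big),\qquad\mathbb E\nu\le\frac{4\phi(z)}{\varepsilon^2}.$$

**Proof.** We have $\mathbb Ee^{-\varepsilon\xi_m}\le e^{-\varepsilon g+\varepsilon^2/2}\le e^{-\varepsilon g/2}$. So $e^{-S_m}$ is a supermartingale, and Ville's inequality gives the first claim.

Also $\mathbb P(S_m\le0)\le e^{-z-m\varepsilon g/2}$. Summing over $m$ gives the second claim, and the third when $z\ge0$. When $z<0$, bound the terms with $m<2|z|/\varepsilon^2$ by one. The total is then at most $2|z|/\varepsilon^2+1+3/\varepsilon^2\le4\phi(z)/\varepsilon^2$. ∎
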